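\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}
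\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{Sharp bounds for quantizing neural networks on arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a trained network layer can be reproduced on given data when all its weights must come from one $B$-bit alphabet. Maly and Saab proved, for arbitrary data, an error bound proportional to $2^{-B}$. We show that this factor can be replaced by $(C2^B\mu)^{2^B-2}$, where $\mu$ is the largest leverage score of the data matrix, and that this is optimal in the worst case up to the constant $C$ whenever $2^B\mu$ is small. No logarithm of the dimension appears. For all values of $B$ and $\mu$ we determine the logarithm of the minimax error up to a constant factor, and we also find the optimal error for uniform alphabets. The bounds for arbitrary data are attained in randomized polynomial time up to a logarithmic loss in $\mu$. For subgaussian data, a deterministic algorithm achieves a relative error that decays like the $(2^B-1)$-th power of the overparametrization ratio, simultaneously for all weights.
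\end{abstract}
\maketitle

\section{Introduction}

A \emph{feedforward neural network} with $L$ layers is a composition
\begin{equation*}
\Phi=\varphi\circ A^{(L)}\circ\cdots\circ\varphi\circ A^{(1)},\qquad A^{(\ell)}(\z)=\W^{(\ell)\top}\z+\mathbf b^{(\ell)},
\end{equation*}
of affine maps and an entry-wise nonlinearity $\varphi$. The columns of the \emph{weight matrices} $\W^{(\ell)}\in\R^{N_{\ell-1}\times N_\ell}$ are called \emph{neurons}. \emph{Post-training quantization} compresses a trained network by moving each weight into a set $\Ac\subset\R$ of at most $2^B$ numbers, the \emph{alphabet}, so that it can be stored in $B$ bits.

This is usually done layer by layer. Let the columns of $\X\in\R^{N_0\times m}$ be $m$ sample inputs of the first layer. For each neuron $\w\in\R^{N_0}$ one seeks $\q\in\Ac^{N_0}$ with $\X^\top\q\approx\X^\top\w$. If $N_0\gg m$, then $\X^\top$ has a large kernel, and the rounding error of one weight can be offset by changing others. The subject of this paper is how much accuracy this redundancy can provide.

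\subsection{Related work}
Our starting point is the theorem of Maly and Saab \cite[Theorem 2.2]{MS}. They move $\w$ along $\ker\X^\top$ until all but $m$ entries are extreme letters of a uniform alphabet, and then round. For every $\X$ with $N_0>m$ this gives
\begin{equation}\label{eq:MS}
\|\X^\top(\w-\q)\|_2\lesssim 2^{-B}\,\Gamma(\X)\sqrt m\,\|\w\|_\infty,
\end{equation}
where $\Gamma(\X)$ is the largest operator norm of a submatrix formed by $m$ rows of $\X$. For Gaussian data they deduce that, with high probability,
\begin{equation}\label{eq:MSGauss}
\frac{\|\X^\top(\w-\q)\|_2}{\|\X^\top\w\|_2}\lesssim 2^{-B}\sqrt{\frac{m\log N_0}{N_0}}\qquad\text{if }\|\w\|_2\simeq\sqrt{N_0}\|\w\|_\infty .
\end{equation}
Guarantees for greedy and stochastic path following \cite{LS,ZZS,SPFQ} and for OPTQ \cite{OPTQ} are likewise proportional to the step of a uniform grid. Discrepancy methods are used for rounding to a given grid in \cite{DiscQuant}. WaterSIC \cite{WaterSIC} comes close to the rate-distortion limit in a different model, with Gaussian weights, entropy coding, and one step size per input feature. Volumetric lower bounds for several formats are given in \cite{SZZ}. For Gaussian vectors, signed sums that are exponentially small in $N_0/m$ are known to exist \cite{TMR}, by a non-constructive argument that does not apply to arbitrary data.

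We rely on recent progress in vector balancing. Guo, Fang, and Lu \cite{GFL}, building on \cite{SV}, proved the Koml\'os conjecture by means of almost translation invariant densities, and Karingula and Lovett \cite{KL} simplified their argument. Akbas and Sra \cite{AS} combined this method with Gaussian determinant estimates to obtain the Kadison--Singer theorem \cite{MSS} with side constraints. Balancing in other convex bodies is studied in \cite{Reis,Harge}. In particular, arbitrary vectors of a zonotope in $\R^d$ can be balanced within $O(\sqrt d)$ times that zonotope \cite{Reis}. We will need a bound that is free of $d$ and improves with the redundancy of the generators.

Several other ingredients are classical in spirit. Geometrically spaced alphabets are used in practice \cite{MLM}. Passing errors to ever finer scales underlies residual quantization and beta encoding \cite{CG}. Representations with small $\ell_\infty$-norm were used for quantization in \cite{LV}. For a single sample with equal entries, our problem is a version of the postage stamp problem \cite{Rohrbach}, from which we borrow the counting in our lower bound.

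\subsection{Contribution}
Let $\gamma(\X)\le\Gamma(\X)$ be the largest row norm of $\X$, and let $\mu(\X)$ be its largest leverage score, which is of order $m/N_0$ for well-spread data. We prove that for \emph{all} $\X$, $\w$, and $B$, an explicit $B$-bit alphabet admits a quantized neuron with
\begin{equation}\label{eq:headline}
\|\X^\top(\w-\q)\|_2\lesssim\min\Big\{2^{-B},\ \big(C2^B\mu(\X)\big)^{2^B-2}\Big\}\,\gamma(\X)\sqrt m\,\|\w\|_\infty .
\end{equation}
While $2^B\mu(\X)$ is small, the error thus decays doubly exponentially in $B$. In this range we show that no alphabet does better in the worst case, even one tailored to $\w$. The format is as in \cite{MS}: one alphabet serves the whole layer, and no rotations, group scales, or index sets are stored. The alphabet is in general not uniform. For uniform alphabets we prove a separate sharp bound.

For subgaussian data with $N_0\gtrsim2^B(m+\log N_0)$, a deterministic polynomial-time algorithm improves \eqref{eq:MSGauss} to
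\begin{equation}\label{eq:headlineGauss}
\frac{\|\X^\top(\w-\q)\|_2}{\|\X^\top\w\|_2}\le\Big(C2^B\,\frac{m+\log N_0}{N_0}\Big)^{2^B-1},
\end{equation}
with no genericity assumption on $\w$. The exponent $1/2$ becomes $1$, $3$, and $15$ for one, two, and four bits.

The main new tool is a Koml\'os-type bound for zonotopes (Lemmas \ref{lem:zonotope} and \ref{lem:round}). The logarithm-free bounds for arbitrary data are existence results, and Section \ref{sec:complexity} gives an efficient version that loses a logarithm. Our constants are large, and we have not tried to optimize them.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\simeq$ hide absolute constants, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The vector $\z_S$ agrees with $\z$ on $S$ and vanishes elsewhere, and $\1$ is the all-ones vector. Biases are absorbed into the weights.

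Throughout, $\X\ne\0$ has rank $d$ and rows $\ba_i\in\R^m$. We fix $\U\in\R^{N_0\times d}$ whose columns are an orthonormal basis of the column span of $\X$, and denote its rows by $\bu_i\in\R^d$. Then $\ker\U^\top=\ker\X^\top$. We set
\[
\gamma=\gamma(\X)=\max_i\|\ba_i\|_2,\qquad \mu=\mu(\X)=\max_i\|\bu_i\|_2^2\in[d/N_0,1],
\]
and, for $S\subset[N_0]$,
\[
\bH_S=\sum_{i\in S}\bu_i\bu_i^\top,\qquad Z_S=\Big\{\sum_{i\in S}t_i\bu_i:\ |t_i|\le1\Big\}.
\]
Note that $\bH_{[N_0]}=\I$. Finally, we use the seminorm
\[
\|\w\|_\X=\min\{\|\z\|_\infty:\ \X^\top\z=\X^\top\w\}\le\|\w\|_\infty .
\]
Thus $\|\w\|_\X\le t$ if and only if $\U^\top\w\in tZ_{[N_0]}$. The inequality $\|\w-\q\|_\X\le t$ says that $\q$ acts on the data \emph{exactly} like some neuron whose weights are all within $t$ of those of $\w$.

\section{Quantizing a network layer}

Our alphabets are unions of uniform grids with a common endpoint.

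\begin{definition}[Multiscale alphabet]\label{def:alphabet}
Let $k,M\in\N$, $c>0$, and $0<\rho\le1/2$. For $j\in[k]$, let $I_j=[-2c,-2c+6c\rho^{j-1}]$, let $b_j$ be the midpoint of $I_j$, and put
\[
\delta_j=\frac{6c\rho^{j-1}}{M},\qquad G_j=\{-2c+l\delta_j:\ l=0,\dots,M\},\qquad \Ac_c(k,M,\rho)=\bigcup_{j=1}^kG_j .
\]
\end{definition}

This alphabet has at most $kM+1$ letters. We will use that $b_j\in[-2c,0]$ for $j\ge2$, and that $I_{j+1}$ has length $\rho M\delta_j$.

\subsection{Quantizing a single neuron}

We begin with the uniform alphabets used in \cite{MS}.

\begin{theorem}\label{thm:uniform}
Let $\w\in\R^{N_0}$ and $c>0$ satisfy $\|\w\|_\X\le c$, and let $\Ac$ consist of $K\ge2$ equispaced points from $-c$ to $c$. Then there is $\q\in\Ac^{N_0}$ with
\[
\|\w-\q\|_\X\le\frac{114\,\mu\,c}{K-1}\qquad\text{and}\qquad\|\X^\top(\w-\q)\|_\infty\le\frac{114\,\gamma\,c}{K-1}.
\]
\end{theorem}

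\begin{proof}
Choose $\z\in[-c,c]^{N_0}$ with $\X^\top\z=\X^\top\w$, and apply Lemma \ref{lem:round} with $S=T=[N_0]$, $\theta=1$, and $\delta=2c/(K-1)$.
\end{proof}

On its own, the second bound is a standard consequence of the Koml\'os theorem. The new point is the factor $\mu$ in the first. Applied to the columns of $\U\U^\top$, the Koml\'os theorem gives only $\sqrt\mu$, and the Gram--Schmidt walk \cite{BDGL} gives $\mu\sqrt{\log(2N_0)}$.

The first bound says that the rounding error is the output of a neuron with much smaller weights. That neuron can be quantized in turn, on a finer grid, if some coordinates have been kept free for it. Algorithm \ref{alg:cascade} organizes this. Given a partition $[N_0]=S_1\cup\dots\cup S_k$, call $\z\in\R^{N_0}$ \emph{admissible} if
\[
\X^\top\z=\X^\top\w,\qquad z_i\in I_1\ \text{ for }i\in S_1,\qquad z_i=b_j\ \text{ for }i\in S_j,\ 2\le j\le k.
\]

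\begin{algorithm}[t]
\caption{\textbf{: Cascaded rounding}}\label{alg:cascade}
\begin{algorithmic}[1]
\Require{an alphabet $\Ac_c(k,M,\rho)$, a partition $S_1,\dots,S_k$, and an admissible $\z$}
\For{$j=1,\dots,k$}
\State Choose $q_i\in G_j$ for $i\in S_j$, and set $\br_j=(\z-\q)_{S_j}$\label{line:round}
\If{$j<k$}
\State Find $\h_j$ supported on $S_{j+1}$ with $\X^\top\h_j=\X^\top\br_j$ and $\|\h_j\|_\infty\le\rho M\delta_j/2$\label{line:absorb}
\State $\z\gets\z+\h_j$
\EndIf
\EndFor
\Ensure{$\q\in\Ac_c(k,M,\rho)^{N_0}$}
\end{algorithmic}
\end{algorithm}

The bound in line \ref{line:absorb} ensures that $z_i\in I_j$ for all $i\in S_j$ when step $j$ begins. If that line succeeds in every step, then $\z-\q=\sum_j\br_j$ at the end, and subtracting the updates $\h_j$ gives
\begin{equation}\label{eq:telescope}
\X^\top(\w-\q)=\sum_{j\le k}\X^\top\br_j-\sum_{j<k}\X^\top\h_j=\X^\top\br_k .
\end{equation}
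Only the error on the finest grid remains. Our main result shows that the scheme can be carried out for any data with small leverage scores.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $\X\in\R^{N_0\times m}$ and $k,M\in\N$ satisfy $k\mu\le c_0$, and set $\rho=2000\,k\mu/M$. Then for every $c>0$ and every $\w$ with $\|\w\|_\X\le c$ there is $\q\in\Ac_c(k,M,\rho)^{N_0}$ with
\begin{equation}\label{eq:main}
\|\w-\q\|_\X\le\rho^k c\qquad\text{and}\qquad\|\X^\top(\w-\q)\|_\infty\le342\,\frac{\rho^{k-1}}{M}\,\gamma\,c .
\end{equation}
\end{theorem}

\begin{proof}
We take $c_0=10^{-8}$. After rescaling and adding an element of $\ker\X^\top$ to $\w$, we may assume that $c=1$ and $\|\w\|_\infty\le1$.

We first construct an admissible vector. Lemma \ref{lem:partition} provides disjoint sets $S_0,T_1,\dots,T_{2k}$ such that, for all $l,l'\in[2k]$ and $\y\in\{\1,\w\}$,
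\begin{equation}\label{eq:partition}
\bH_{S_0}\succeq\tfrac14\I,\qquad\bH_{T_l}\succeq\tfrac1{16k}\I,\qquad\U^\top(\y_{T_l}-\y_{T_{l'}})\in1000\mu Z_{S_0}.
\end{equation}
Let $S_j=T_j$ for $2\le j\le k$, and let $S_1$ contain all other indices. We overwrite $\w$ on $T_j$ and make the opposite change on $T_{k+j}$:
\begin{equation}\label{eq:twin}
z_i'=\begin{cases}b_j& i\in T_j,\ 2\le j\le k,\\ 2w_i-b_j& i\in T_{k+j},\ 2\le j\le k,\\ w_i&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{eq:partition} and $|b_j|\le2$,
\[
\U^\top(\w-\z')=\sum_{j=2}^k\Big(\U^\top(\w_{T_j}-\w_{T_{k+j}})-b_j\U^\top(\1_{T_j}-\1_{T_{k+j}})\Big)\in3000k\mu Z_{S_0}\subset Z_{S_0}.
\]
Hence there is $\h$ supported on $S_0$ with $\|\h\|_\infty\le1$ such that $\z=\z'+\h$ satisfies $\X^\top\z=\X^\top\w$. Both $2w_i-b_j$ and $w_i+h_i$ lie in $I_1=[-2,4]$, so $\z$ is admissible.

Now run Algorithm \ref{alg:cascade}. For $j<k$, perform line \ref{line:round} by Lemma \ref{lem:round} with $T=S_j$, $S=S_{j+1}$, and $\theta=1/(16k)$. This gives $\U^\top\br_j\in912k\mu\delta_jZ_{S_{j+1}}$. Since $\rho M\delta_j/2=1000k\mu\delta_j$, line \ref{line:absorb} succeeds. For $j=k$, use the same lemma with $T=S_k$, $S=[N_0]$, and $\theta=1$. By \eqref{eq:telescope},
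\[
\|\w-\q\|_\X\le57\mu\delta_k,\qquad\|\X^\top(\w-\q)\|_\infty\le57\gamma\delta_k .
\]
Inserting $\delta_k=6\rho^{k-1}/M$ and using $342\mu/M\le\rho$ proves \eqref{eq:main}.
\end{proof}

With $k=2^B-1$ and $M=1$, Theorem \ref{thm:main} gives the second term of the minimum in \eqref{eq:headline} whenever $k\mu\le c_0$. Theorem \ref{thm:uniform} always gives the first term, which is the smaller one if $k\mu>c_0$ and $C\ge1/c_0$. This proves \eqref{eq:headline}.

For random data, Algorithm \ref{alg:cascade} works with a fixed partition and an elementary rounding rule.

\begin{theorem}\label{thm:random}
Let $\X\in\R^{N_0\times m}$ have i.i.d.\ entries with mean zero, variance one, and subgaussian norm at most $\kappa$, and set $\bar m=m+\log N_0$. There are $C,C'>0$ depending only on $\kappa$ such that, if $k\in\N$ and $N_0\ge C'k\bar m$, the following holds with probability at least $1-e^{-\bar m}$. For every $M\in\N$ and every $\w\notin\ker\X^\top$, a deterministic algorithm computes $c>0$ and $\q\in\Ac_c(k,M,\rho)^{N_0}$ with
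\[
\frac{\|\X^\top(\w-\q)\|_2}{\|\X^\top\w\|_2}\le\rho^k,\qquad\text{where }\rho=\frac{Ck\bar m}{MN_0}.
\]
For $k=1$, the alphabet may be replaced by $M+1$ equispaced points from $-c$ to $c$.
\end{theorem}

\begin{proof}
Let $C_1\ge1$ be the constant of Lemma \ref{lem:subgaussian}, and set $C=6C_1^2$ and $C'=16C_1^4$, so that $\rho\le1/2$. Fix a partition with $|S_j|=\lfloor N_0/(2k)\rfloor\ge N_0/(4k)$ for $j\ge2$. Then $|S_1|\ge N_0/2$, the lemma applies, and we work on its event. Let
\[
c=\frac{2C_1\|\X^\top\w\|_2}{N_0},\qquad\y=\X^\top\w-\sum_{j\ge2}b_j\X^\top\1_{S_j}.
\]
By part (ii) of the lemma and $\sum_j|S_j|^{1/2}\le\sqrt{kN_0}$, we have $\|\y\|_2\le\|\X^\top\w\|_2+2cC_1\sqrt{k\bar mN_0}$. By part (iii), $\y=\X^\top\h$ for some $\h$ supported on $S_1$ with
\[
\|\h\|_\infty\le 2C_1\|\y\|_2/N_0\le c+4C_1^2c\sqrt{k\bar m/N_0}\le2c .
\]
Thus $\z=\h+\sum_{j\ge2}b_j\1_{S_j}$ is admissible.

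Perform line \ref{line:round} by Lemma \ref{lem:greedy}. With part (i), this gives $\|\X^\top\br_j\|_2\le C_1\bar m\delta_j/2$. Part (iii) then provides $\h_j$ with $\|\h_j\|_\infty\le2C_1^2k\bar m\delta_j/N_0\le\rho M\delta_j/2$, as line \ref{line:absorb} requires. By \eqref{eq:telescope},
\[
\|\X^\top(\w-\q)\|_2\le\frac{C_1\bar m\delta_k}{2}=\frac{6C_1^2\bar m}{MN_0}\rho^{k-1}\|\X^\top\w\|_2\le\rho^k\|\X^\top\w\|_2 .
\]
If $k=1$, then $\y=\X^\top\w$ and $\|\z\|_\infty\le c$. We may therefore round to the grid of step $2c/M\le\delta_1$ on $[-c,c]$ instead.
\end{proof}

The choice $k=2^B-1$, $M=1$ gives \eqref{eq:headlineGauss}. The choice $k=1$, $M=2^B-1$ gives a relative error of order $2^{-B}\bar m/N_0$ with a uniform alphabet.

We next show that Theorems \ref{thm:uniform} and \ref{thm:main} are sharp.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $K\ge2$ be integers, let $P=\binom{n+K-1}{K-1}$, let $m$ be a multiple of $2P$, and let $N_0=nm$. There are $\X\in\R^{N_0\times m}$ and $\w$, with $\mu=1/n$ and $\gamma=\|\w\|_\X=\|\w\|_\infty=1$, such that every $\q\in\R^{N_0}$ with at most $K$ distinct entries satisfies
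\[
\|\w-\q\|_\X\ge\frac1{2P}\qquad\text{and}\qquad\|\X^\top(\w-\q)\|_2\ge\frac n{2P}\sqrt{\frac m2}.
\]
For vectors $\q$ with entries in a $K$-term arithmetic progression, the statement holds with $P=n(K-1)+1$.
\end{theorem}

\begin{proof}
Split $[N_0]$ into $m$ groups of size $n$, and let the columns of $\X$ be their indicator vectors. Then $\mu=1/n$ and $\gamma=1$. Moreover, $\X^\top\z/n$ lists the group averages of $\z$, and $\|\z\|_\X$ is the largest of their absolute values. Take $2P$ equispaced points from $-1$ to $1$. Let $\w$ be constant on each group, and use each of these points on $m/(2P)$ groups.

A group average of $\q$ is determined by a multiset of $n$ letters. So it takes at most $\binom{n+K-1}{K-1}$ values, and at most $n(K-1)+1$ values if the letters form a progression. The $2P$ points are more than $1/P$ apart, so each value is within $1/(2P)$ of at most one of them. Hence the averages of $\w$ and $\q$ differ by at least $1/(2P)$ on at least half of the groups.
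\end{proof}

Let $E(K,n)$ be the infimum of all $t$ with the following property: for all dimensions, all $\X$ with $\mu(\X)\le1/n$, and all $\w$, some $\q$ with at most $K$ distinct entries satisfies $\|\w-\q\|_\X\le t\|\w\|_\X$. Define $E_{\rm unif}(K,n)$ in the same way, with entries in a $K$-term arithmetic progression.

\begin{corollary}\label{cor:minimax}
For all integers $n\ge1$ and $K\ge2$,
\[
E_{\rm unif}(K,n)\simeq\frac1{nK}\qquad\text{and}\qquad\log\frac1{E(K,n)}\simeq\log\binom{n+K-1}{K-1}.
\]
If $K-1\le c_0n$, then more precisely
\[
\frac12\Big(\frac{K-1}{2en}\Big)^{K-1}\le E(K,n)\le\Big(\frac{2000(K-1)}{n}\Big)^{K-1}.
\]
\end{corollary}

\begin{proof}
The claim on $E_{\rm unif}$ follows from Theorems \ref{thm:uniform} and \ref{thm:lower}. Let $s=\min\{n,K-1\}$ and $t=\max\{n,K-1\}$, so that $2\le P=\binom{s+t}{s}\le(2et/s)^s$. The last claim follows from this estimate, Theorem \ref{thm:lower}, and Theorem \ref{thm:main} with $k=K-1$ and $M=1$. Theorem \ref{thm:lower} also gives $\log(1/E)\le2\log P$ in all cases.

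It remains to prove $\log(1/E)\gtrsim\log P$. If $n<1/c_0$, then $\log P\le n\log K\lesssim\log K$, while rounding an $\ell_\infty$-minimal representative of $\w$ to the midpoints of $K$ equal intervals gives $E\le1/K$. Otherwise apply Theorem \ref{thm:main} with $k=\min\{K-1,\lfloor c_0n\rfloor\}\simeq s$ and $M=\lfloor(K-1)/k\rfloor\simeq(K-1)/s$. Then $\rho\le1/2$ and $\rho\lesssim s^2/(n(K-1))=s/t$. Consequently $k\log(1/\rho)\gtrsim s\log(2et/s)\ge\log P$.
\end{proof}

In the same way, for $K=2^B\le n$ the Euclidean bound in Theorem \ref{thm:lower} is at least a constant times $(2^B\mu/(4e))^{2^B-2}\gamma\sqrt m\|\w\|_\infty$. This matches the second term in \eqref{eq:headline}.

\begin{remark}\label{rem:volume}
Theorem \ref{thm:lower} concerns worst-case data. Two further lower bounds apply more widely.

First, for every $\X$ and every fixed $K$-letter alphabet, the $K^{N_0}$ sets $\U^\top\q+tZ_{[N_0]}$ can cover $Z_{[N_0]}$ only if $t\ge K^{-N_0/d}$, by comparing volumes (cf.\ \cite{SZZ}). Suppose that $\mu\simeq d/N_0$, $\mu\le c_0$, and $K\ge\mu^{-2}$. Then $k=\lfloor c_0/\mu\rfloor\simeq N_0/d$ and $M=\lfloor(K-1)/k\rfloor$ give $\rho\le K^{-1/2}$. So for \emph{each} such $\X$, Theorem \ref{thm:main} is optimal up to a constant factor in the exponent.

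Second, let $\X$ have entries $\pm1$ and rank $m\ge2$. The first entry of $\X^\top\q$ is a combination of the $K$ letters with integer coefficients in $[-N_0,N_0]$ whose sum is fixed. It therefore takes at most $(2N_0+1)^{K-1}$ values, whereas the first entry of a unit vector $\X^\top\w$ can be any number in $[-1,1]$. If the alphabet depends on $\w$ only through $\|\X^\top\w\|_2$, as in Theorem \ref{thm:random}, some $\w$ has relative error at least $(2N_0+1)^{-(K-1)}$. Thus the power of $N_0$ in \eqref{eq:headlineGauss} is optimal for random signs. We make no such claim for Gaussian data.
\end{remark}

\begin{remark}
Every input $\x$ in the column span of $\X$ satisfies $|\x^\top(\w-\q)|\le\|\x\|_1\|\w-\q\|_\X$. Theorems \ref{thm:uniform} and \ref{thm:main} therefore control new inputs from this span for arbitrary data, a question treated for Gaussian data in \cite[Theorem 2.6]{MS}. As in \cite{MS}, $\q$ need not be close to $\w$, and there is no guarantee outside the span.
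\end{remark}

\subsection{Quantizing a full layer}

The partition in the proof of Theorem \ref{thm:main} depends on the neuron, but it is not needed to evaluate $\q$. The alphabet depends on the neuron only through the upper bound $c$, so all neurons can share it.

\begin{theorem}\label{thm:layer}
Let $\X$, $k$, $M$, and $\rho$ be as in Theorem \ref{thm:main}, let $\W\in\R^{N_0\times N_1}$ be non-zero, and let $c=\|\W\|_\infty$. Then there is $\Q\in\Ac_c(k,M,\rho)^{N_0\times N_1}$ with
\[
\|\X^\top(\W-\Q)\|_F\le342\,\frac{\rho^{k-1}}M\,\gamma\sqrt{N_1m}\,\|\W\|_\infty .
\]
Moreover, $\X^\top\Q=\X^\top\W'$ for some $\W'$ with $\|\W'-\W\|_\infty\le\rho^k\|\W\|_\infty$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to each column of $\W$ with the common value $c$. The second bound in \eqref{eq:main} controls each of the $N_1m$ entries of $\X^\top(\W-\Q)$, and the first provides the columns of $\W'$.
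\end{proof}

The proof of Theorem \ref{thm:random} remains valid if $\|\X^\top\w\|_2$ is replaced by an upper bound. On the event of that theorem, and with its $\rho$, a single alphabet therefore yields
\[
\|\X^\top(\W-\Q)\|_F\le\rho^k\sqrt{N_1}\,\max_{i}\|\X^\top\w_i\|_2
\]
for every $\W$ with columns $\w_i$, however large $N_1$ is. Both Frobenius bounds pass through a Lipschitz activation at the cost of its Lipschitz constant.

\subsection{Computational complexity}\label{sec:complexity}

The algorithm in Theorem \ref{thm:random} uses $\mathcal O(m^3N_0)$ arithmetic operations for rounding, as does the basic method of \cite{MS}. In addition, it solves one $\ell_\infty$-minimization on each of the $k$ blocks, and these are linear programs.

For arbitrary data, we replace Lemmas \ref{lem:round} and \ref{lem:partition} by two known results. Call a random vector $\y$ \emph{$\sigma$-subgaussian} if $\E e^{\langle\bv,\y\rangle}\le e^{\sigma^2\|\bv\|_2^2/2}$ for all $\bv$.
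\begin{itemize}
\item Given $p_i\in[-1,1]$ and vectors $\bv_i$ with $\|\bv_i\|_2\le1$, the Gram--Schmidt walk computes in polynomial time random signs $\eps_i$ such that $\sum_i(\eps_i-p_i)\bv_i$ is $\sqrt{40}$-subgaussian \cite[Theorem 1.4]{BDGL}.
\item If $S$ contains each index independently with probability $\theta$, then $\bH_S\succeq\frac\theta2\I$ except with probability $de^{-\theta/(8\mu)}$, by the matrix Chernoff inequality \cite{Tropp}.
\end{itemize}

\begin{theorem}\label{thm:efficient}
There are absolute constants $c_1,C_2>0$ such that the following holds. Let $k\mu\log(2N_0)\le c_1$, $\rho=C_2k\mu\sqrt{\log(2N_0)}/M$, and $\|\w\|_\infty\le c$. With probability at least $1/2$, a randomized algorithm using polynomially many arithmetic operations returns $\q\in\Ac_c(k,M,\rho)^{N_0}$ with
\[
\|\w-\q\|_\X\le\rho^kc\qquad\text{and}\qquad\|\X^\top(\w-\q)\|_2\lesssim\frac{\rho^{k-1}}M\,\gamma\sqrt m\,c .
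\]
\end{theorem}

\begin{proof}
Assume $c=1$. Assign each index independently to $S_0$ with probability $1/2$, and to each of $T_1,\dots,T_{2k}$ with probability $1/(4k)$. Except with probability $(2k+1)de^{-1/(32k\mu)}$, we have $\bH_{S_0}\succeq\frac14\I$ and $\bH_{T_l}\succeq\frac1{8k}\I$ for all $l$. Define $S_1,\dots,S_k$ and $\z'$ as in \eqref{eq:twin}, and let $\h$ be supported on $S_0$ with
\[
h_i=\bu_i^\top\bH_{S_0}^{-1}\U^\top(\w-\z').
\]
Then $\U^\top(\z'+\h)=\U^\top\w$. Condition on a set $S_0$ with $\bH_{S_0}\succeq\frac14\I$. The entries of $\w-\z'$ are then independent, symmetric, and bounded by $3$, and $\|\U\bH_{S_0}^{-1}\bu_i\|_2\le4\sqrt\mu$. By Hoeffding's inequality, $\|\h\|_\infty\le1$ except with probability $2N_0e^{-1/(288\mu)}$. Since $k,d\le N_0$, for small $c_1$ all these events hold with probability at least $3/4$, and then $\z=\z'+\h$ is admissible.

In step $j$ of Algorithm \ref{alg:cascade}, write $z_i=g_i+\delta_j(1+p_i)/2$ with $g_i,g_i+\delta_j\in G_j$ and $|p_i|\le1$. Run the Gram--Schmidt walk on the vectors $(\bu_i/\sqrt\mu,\ba_i/\gamma)/\sqrt2$, $i\in S_j$, and set $q_i=g_i+\delta_j(1+\eps_i)/2$. Given the past, $\U^\top\br_j$ is $5\delta_j\sqrt\mu$-subgaussian and $\X^\top\br_j$ is $5\delta_j\gamma$-subgaussian. With the convention $S_{k+1}=[N_0]$, let $\h_j$ be supported on $S_{j+1}$ with entries $\bu_i^\top\bH_{S_{j+1}}^{-1}\U^\top\br_j$. Then $\X^\top\h_j=\X^\top\br_j$, and each of these entries is $40k\mu\delta_j$-subgaussian.

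There are at most $2N_0$ such entries in total. For large $C_2$, a union bound up to the first failure shows that $\|\h_j\|_\infty\le\rho M\delta_j/6$ for all $j\in[k]$, except with probability $1/8$. In that case line \ref{line:absorb} always succeeds, and \eqref{eq:telescope} gives $\|\w-\q\|_\X\le\|\h_k\|_\infty\le\rho^k$. By Markov's inequality, $\|\X^\top\br_k\|_2^2\le200m\gamma^2\delta_k^2$ except with probability $1/8$. Finally, we decrease $c_1$ so that $\rho\le1/2$.
\end{proof}

We do not know whether the logarithms in Theorem \ref{thm:efficient} can be removed in polynomial time.

\appendix

\section{Technical addendum}

For a probability density $f$ on $\R^p$, define its variation in direction $\bv$ by
\[
D_f(\bv)=\sup_{t>0}\ t^{-1}\|f(\cdot+t\bv)-f\|_{L^1}.
\]
This quantity is absolutely homogeneous in $\bv$, and it is at most $\|\partial_\bv f\|_{L^1}$ if $f\in C^1$. It does not change when $f$ and $\bv$ are pushed forward by the same invertible linear map. For product densities, the triangle inequality gives $D_{f\otimes g}(\bv,\bv')\le D_f(\bv)+D_g(\bv')$.

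The first lemma is the signing principle of \cite{GFL} in the form of \cite[Lemma 1.4]{KL}. That reference treats finitely supported distributions, so we repeat its argument for densities.

\begin{lemma}[{\cite{GFL,KL}}]\label{lem:signing}
Let $f$ be a probability density on $\R^p$ that has mean $\bar\x$ and vanishes outside a convex set $\Omega$. If $D_f(\bv_i)\le1/9$ for all $i\in[n]$, then $\bar\x+\sum_i\eps_i\bv_i\in\Omega$ for some signs $\eps_i\in\{\pm1\}$.
\end{lemma}

\begin{proof}
We prove a more general claim by induction on $n$. Let $f$ be a density on $\R^p\times\{0,1\}^s$, for any $s\ge0$, with mean $\bar\x$, and pad the $\bv_i$ with zeros. If $\|f(\cdot+6\bv_i)-f\|_{L^1}\le2/3$ for all $i$, then some point $\bar\x+\sum_i\eps_i\bv_i$ lies in $F=\conv\{f>0\}$. For $n=0$, this is the standard fact that a convex set in finite dimensions contains the mean of any distribution concentrated on it.

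For $n\ge1$, set $\bv=3\bv_n$ and define a density with one more binary coordinate by
\[
g(\x,0)=\tfrac12\max\{f(\x+\bv),f(\x-\bv)\},\qquad g(\x,1)=\tfrac12\min\{f(\x+\bv),f(\x-\bv)\}.
\]
Its mean is $(\bar\x,\beta)$, where $\beta=\frac12-\frac14\|f(\cdot+2\bv)-f\|_{L^1}\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$-distance, so $g$ satisfies the hypothesis for $\bv_1,\dots,\bv_{n-1}$. By induction there is $\y=\bar\x+\sum_{i<n}\eps_i\bv_i$ such that $(\y,\beta)$ is a convex combination of points $(\x_l,\tau_l)$ at which $g>0$. The points with $\tau_l=1$ have total weight $\beta$.

If $\tau_l=0$, at least one of $\x_l\pm\bv$ lies in $F$. If $\tau_l=1$, the whole segment between them does. Hence there is $a$ with $|a|\le1-\beta\le2/3$ such that $\y+t\bv\in F$ whenever $|t-a|\le\beta$. This interval contains $1/3$ or $-1/3$, which provides $\eps_n$.
\end{proof}

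The next lemma supplies a suitable density on a zonotope. The construction is modeled on the one in Barthe's reverse Brascamp--Lieb inequality \cite{Barthe}. For the cube it produces the cosine-squared density of \cite{SV}.

\begin{lemma}\label{lem:zonotope}
Let $\y_1,\dots,\y_n\in\R^p$ satisfy $\|\y_i\|_2^2\le\nu$ and $\bH=\sum_i\y_i\y_i^\top\succeq\theta\I$ with $\theta>0$. Then there is an even probability density $f$ that vanishes outside $Z=\{\sum_it_i\y_i:|t_i|\le1\}$ and satisfies
\[
D_f(\bv)\le\frac{\pi\sqrt\nu}{\theta}\,\|\bv\|_2\qquad\text{for all }\bv\in\R^p.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\bH=\I$ and $\theta=1$. Indeed, the general case follows by applying this one to the vectors $\bH^{-1/2}\y_i$, whose squared norms are at most $\nu/\theta$, and using $\|\bH^{-1/2}\bv\|_2\le\|\bv\|_2/\sqrt\theta$.

Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(s)=\frac2\pi\arctan\frac{s}{\pi\nu}$. Then
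\begin{equation}\label{eq:psi}
0\le\psi(s)\le|s|\qquad\text{and}\qquad\frac1{\psi''(s)}=\frac{\pi^2\nu}2+\frac{s^2}{2\nu}.
\end{equation}
For $\eta\ge0$, define
\[
\Psi_\eta(\z)=\frac\eta2\|\z\|_2^2+\sum_i\psi(\langle\y_i,\z\rangle),\qquad V_\eta(\x)=\sup_{\z}\big(\langle\x,\z\rangle-\Psi_\eta(\z)\big).
\]
Let first $\eta>0$. Then $\Psi_\eta$ is smooth, and its Hessian lies between two positive multiples of $\I$. The same is therefore true of its Legendre transform $V_\eta$, and $\nabla^2V_\eta(\x)=\nabla^2\Psi_\eta(\z)^{-1}$ for $\z=\nabla V_\eta(\x)$. With $t_i=\psi''(\langle\y_i,\z\rangle)>0$, we obtain
\begin{equation}\label{eq:schur}
\nabla^2V_\eta(\x)\preceq\Big(\sum_it_i\y_i\y_i^\top\Big)^{-1}\preceq\sum_it_i^{-1}\y_i\y_i^\top .
\end{equation}
The last inequality follows by taking a Schur complement in
\[
\begin{pmatrix}\sum_it_i\y_i\y_i^\top&\I\\ \I&\sum_it_i^{-1}\y_i\y_i^\top\end{pmatrix}=\sum_i\begin{pmatrix}t_i^{1/2}\y_i\\ t_i^{-1/2}\y_i\end{pmatrix}\begin{pmatrix}t_i^{1/2}\y_i\\ t_i^{-1/2}\y_i\end{pmatrix}^{\!\top}\succeq\0 .
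\]

Let $\x$ have the density $f_\eta\propto e^{-V_\eta}$, and let $\bJ=\E\,\z\z^\top$. Since $f_\eta$ has Gaussian decay and $\z$ grows at most linearly in $\x$, the matrix $\bJ$ is finite, and integration by parts gives $\bJ=\E\,\nabla^2V_\eta(\x)$. By \eqref{eq:psi} and \eqref{eq:schur},
\[
\bJ\preceq\sum_i\Big(\frac{\pi^2\nu}2+\frac{\y_i^\top\bJ\y_i}{2\nu}\Big)\y_i\y_i^\top\preceq\Big(\frac{\pi^2\nu}2+\frac{\|\bJ\|}2\Big)\I .
\]
Hence $\|\bJ\|\le\pi^2\nu$, and $D_{f_\eta}(\bv)\le\E|\langle\z,\bv\rangle|\le\pi\sqrt\nu\|\bv\|_2$.

As $\eta\downarrow0$, the even functions $V_\eta$ increase to $V_0$. By \eqref{eq:psi}, $\Psi_0$ is at most the support function of $Z$, so $V_0=\infty$ outside $Z$. On the other hand, $V_0$ is finite on the range of $\nabla\Psi_0$, which is open because $\nabla^2\Psi_0$ is everywhere invertible. By dominated convergence, $f_\eta$ tends in $L^1$ to an even density $f\propto e^{-V_0}$ that vanishes outside $Z$. For each fixed translation the $L^1$-bound passes to the limit, which proves the claim.
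\end{proof}

Together with the digit-by-digit rounding of Lov\'asz, Spencer, and Vesztergombi \cite{LSV}, the two lemmas give the rounding step.

\begin{lemma}\label{lem:round}
Let $S,T\subset[N_0]$ with $\bH_S\succeq\theta\I$ and $\theta>0$. Let $G$ be a finite arithmetic progression with step $\delta$ and at least two terms, and let $z_i\in\conv G$ for $i\in T$. Then there are $q_i\in G$, $i\in T$, such that $\br=(\z-\q)_T$ satisfies
\[
\U^\top\br\in\frac{57\delta\mu}{\theta}Z_S\qquad\text{and}\qquad\|\X^\top\br\|_\infty\le57\delta\gamma .
\]
\end{lemma}

\begin{proof}
Let $\bv_i=(\bu_i,\ba_i)$ and $\Omega=57\mu\theta^{-1}Z_S\times57\gamma[-1,1]^m$. Apply Lemma \ref{lem:zonotope} to $(\bu_i)_{i\in S}$ and to the standard basis of $\R^m$, dilate the two densities, and take their product. The result is an even density $f$ on $\Omega$ with $D_f(\bv_i)\le2\pi/57<1/9$. By Lemma \ref{lem:signing}, every subfamily of the $\bv_i$ has a signed sum in $\Omega$.

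Write $z_i=g_i+\delta p_i$ with $g_i,g_i+\delta\in G$ and $p_i\in[0,1]$. It suffices to find $\xi_i\in\{0,1\}$ with $\sum_{i\in T}(p_i-\xi_i)\bv_i\in\Omega$. Suppose that all $p_i$ are multiples of $2^{-s}$, where $s\ge1$. Take signs $\eps_i$ as above for the indices at which $2^sp_i$ is odd, and replace these $p_i$ by $p_i-2^{-s}\eps_i$. All values are now multiples of $2^{1-s}$ in $[0,1]$, and $\sum_ip_i\bv_i$ has changed by an element of $2^{-s}\Omega$. After $s$ such steps the values are integers, and the total change lies in $\Omega$. General $p_i$ follow by approximation, because $\Omega$ is closed and there are finitely many choices of $\xi$.
\end{proof}

The next three lemmas establish \eqref{eq:partition}, which is a Kadison--Singer partition with side constraints. The idea of deriving such statements from the signing principle and Gaussian determinant estimates is due to Akbas and Sra \cite{AS}. We give a direct proof of the version we need, in which the side constraints are zonotopes.

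\begin{lemma}\label{lem:spectral}
Let $\y_1,\dots,\y_n\in\R^p$ satisfy $\|\y_i\|_2^2\le\nu$, let $\sigma>0$, and put $\Y(\x)=\sum_ix_i\y_i\y_i^\top$. There is a probability density $f$ on $\R^n$ that vanishes outside the convex set $\Omega=\{\x:\Y(\x)\prec\I\}$, has a mean $\bar\x$, and satisfies
\[
\bar x_i\ge-4\sigma^2\nu\qquad\text{and}\qquad D_f(\e_i)\le\sigma^{-1}+2\nu\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
On $\Omega$, let $f\propto e^{-V}$ with $V=\|\x\|_2^2/(2\sigma^2)-4\log\det(\I-\Y)$, and write $\E$ for expectation under $f$. Set $\bG=(\I-\Y)^{-1}$ and $g_i=\y_i^\top\bG\y_i\ge0$. Then
\[
\partial_iV=\frac{x_i}{\sigma^2}+4g_i,\qquad\partial_i^2V=\frac1{\sigma^2}+4g_i^2,\qquad\partial_i\bG=\bG\y_i\y_i^\top\bG\succeq\0,\qquad\partial_i^2\bG=2g_i\,\partial_i\bG .
\]
Let $\phi$ be a polynomial in $\x$ and the entries of $\bG$, of degree at most two in the latter. By Cramer's rule, $\phi f$ is on $\Omega$ the product of $\det(\I-\Y)^2$, a polynomial in $\x$, and a Gaussian. The determinant vanishes on $\partial\Omega$, so the extension of $\phi f$ by zero is $C^1$ with Gaussian decay. Integration by parts thus gives
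\begin{equation}\label{eq:ibp}
\E\,\partial_i\phi=\E[\phi\,\partial_iV].
\end{equation}
All terms are integrable, since they have degree at most three in $\bG$.

Applying \eqref{eq:ibp} to the entries of $\partial_i\bG$ gives $\E[x_i\partial_i\bG]=-2\sigma^2\E[g_i\partial_i\bG]\preceq\0$. Since $\sum_ix_i\partial_i\bG=\bG\Y\bG=\bG^2-\bG$, it follows that $\E\bG^2\preceq\E\bG$. For every unit vector $\bu$, therefore,
\[
(\E\,\bu^\top\bG\bu)^2\le\E(\bu^\top\bG\bu)^2\le\E\,\bu^\top\bG^2\bu\le\E\,\bu^\top\bG\bu,
\]
and so all four quantities are at most $1$. In particular, $\E g_i\le\nu$ and $\E g_i^2\le\nu^2$. Now \eqref{eq:ibp} with $\phi=1$ gives $\bar x_i=-4\sigma^2\E g_i\ge-4\sigma^2\nu$. With $\phi=\partial_iV$ it gives
\[
D_f(\e_i)^2\le\E(\partial_iV)^2=\E\,\partial_i^2V\le\sigma^{-2}+4\nu^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halve}
Let $S,T\subset[N_0]$ and $h\ge\mu$ satisfy $\bH_S\succeq\frac14\I$ and $\bH_T\preceq h\I$, and let $\|\w\|_\infty\le1$. Then there are signs $\eps_i$, $i\in T$, with
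\[
\Big\|\sum_{i\in T}\eps_i\bu_i\bu_i^\top\Big\|\le288\sqrt{\mu h},\qquad\sum_{i\in T}\eps_i\bu_i\in500\mu Z_S,\qquad\sum_{i\in T}\eps_iw_i\bu_i\in500\mu Z_S .
\]
\end{lemma}

\begin{proof}
Let $t=144\sqrt{\mu h}$. Apply Lemma \ref{lem:spectral} to the vectors $\bu_i/\sqrt t$, $i\in T$, with $\sigma=72$ and $\nu=\mu/t\le1/144$. The resulting density $f$ has $D_f(\e_i)\le1/36$ and $\bar x_i\ge-144^2\mu/t=-t/h$. Lemma \ref{lem:zonotope} gives an even density $g$ on $500\mu Z_S$ with $D_g(\bu_i)\le4\pi/500<1/36$.

Now apply Lemma \ref{lem:signing} to $f\otimes f\otimes g\otimes g$ and the vectors $(\e_i,-\e_i,\bu_i,w_i\bu_i)$, $i\in T$. The last two factors give the two inclusions. The first two give $\sum_i(\bar x_i\pm\eps_i)\bu_i\bu_i^\top\prec t\I$, and hence
\[
\pm\sum_{i\in T}\eps_i\bu_i\bu_i^\top\preceq t\I+\frac th\bH_T\preceq2t\I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partition}
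If $k\mu\le10^{-8}$ and $\|\w\|_\infty\le1$, then there are disjoint sets $S_0,T_1,\dots,T_{2k}\subset[N_0]$ that satisfy \eqref{eq:partition}.
\end{lemma}

\begin{proof}
Choose $s$ with $4k\le2^s<8k$. We repeatedly split a set $T'$ into two parts $T^\pm$ according to the signs of Lemma \ref{lem:halve}, taking $h=2^{1-r}\ge\mu$ if $T'$ is in generation $r<s$. Generation $0$ is $[N_0]$. We split it using $S=[N_0]$ and call the parts $S_0$ and $T$. We then split $T$ and its descendants using $S=S_0$. In generation $s$ this leaves $2^{s-1}\ge2k$ sets, from which we pick $T_1,\dots,T_{2k}$.

We claim that every set $T'$ in generation $r\le s$ satisfies
\[
\|2^r\bH_{T'}-\I\|\le288\sum_{l=1}^r\sqrt{2^l\mu}\le1000\sqrt{8k\mu}<\frac12 .
\]
This holds for $r=0$. If it holds up to generation $r<s$, then $\bH_{T'}\preceq h\I$, and also $\bH_{S_0}\succeq\frac14\I$ when $r\ge1$. So Lemma \ref{lem:halve} applies, and
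\[
\|2^{r+1}\bH_{T^\pm}-2^r\bH_{T'}\|=2^r\Big\|\sum_{i\in T'}\eps_i\bu_i\bu_i^\top\Big\|\le288\sqrt{2^{r+1}\mu}.
\]
This proves the claim. Since $2^{-s-1}\ge1/(16k)$, both spectral bounds in \eqref{eq:partition} follow.

Let $\y\in\{\1,\w\}$. For $T'\subset T$ in generation $r\ge1$, put $\Delta(T')=\U^\top\y_{T'}-2^{1-r}\U^\top\y_T$. Then $\Delta(T)=\0$ and
\[
\Delta(T^\pm)=\frac12\Delta(T')\pm\frac12\sum_{i\in T'}\eps_iy_i\bu_i .
\]
As $Z_{S_0}$ is convex and symmetric, induction gives $\Delta(T')\in500\mu Z_{S_0}$ throughout. Taking the difference for two sets in generation $s$ gives the last part of \eqref{eq:partition}.
\end{proof}

The last two lemmas are standard and serve Theorem \ref{thm:random}. The first combines the kernel walk of \cite{MS} with the method of conditional expectations.

\begin{lemma}\label{lem:greedy}
For $G$, $T$, and $\z$ as in Lemma \ref{lem:round}, one can compute $q_i\in G$, $i\in T$, with $\|\X^\top(\z-\q)_T\|_2\le\frac12\delta\gamma\sqrt m$ in $\mathcal O(m^3|T|)$ arithmetic operations.
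\end{lemma}

\begin{proof}
As long as more than $m$ entries indexed by $T$ lie outside $G$, select $m+1$ of them and find a non-zero element of $\ker\X^\top$ supported there. Move along it until one of these entries first reaches $G$. Each such step costs $\mathcal O(m^3)$ operations and preserves $\X^\top\z$.

At most $m$ entries remain. Round them one at a time, each to whichever of its two neighbors in $G$ gives the smaller accumulated error. An unbiased random choice would increase the expected squared error by at most $\delta^2\gamma^2/4$, so the better choice increases it by no more than that.
\end{proof}

\begin{lemma}\label{lem:subgaussian}
Let $\X$ and $\bar m$ be as in Theorem \ref{thm:random}. There is $C_1\ge2$, depending only on $\kappa$, such that for every fixed partition $[N_0]=S_1\cup\dots\cup S_k$ with $|S_j|\ge C_1\bar m$, the following hold for all $j$ with probability at least $1-e^{-\bar m}$:
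\begin{enumerate}
\item[(i)] $\gamma\le C_1\sqrt{\bar m}$;
\item[(ii)] $\|\X^\top\1_{S_j}\|_2\le C_1\sqrt{\bar m|S_j|}$;
\item[(iii)] every $\y\in\R^m$ equals $\X^\top\h$ for some $\h$ supported on $S_j$ with $\|\h\|_\infty\le C_1\|\y\|_2/|S_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\kappa$. An $n\times n'$ matrix with independent centered subgaussian entries has norm at most $C(\sqrt n+\sqrt{n'}+t)$, except with probability $2e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. Apply this with $t^2=4\bar m$ to the vectors $\ba_i$ and $|S_j|^{-1/2}\X^\top\1_{S_j}$. This gives (i) and (ii), except with probability $4N_0e^{-4\bar m}$.

Fix $j$, let $n=|S_j|$, and let $F(\bv)=\sum_{i\in S_j}|\langle\ba_i,\bv\rangle|$. For a unit vector $\bv$, the variable $\langle\ba_i,\bv\rangle$ has second moment $1$ and bounded fourth moment. H\"older's inequality gives $\E|\langle\ba_i,\bv\rangle|\ge3\beta$ for a constant $\beta>0$. By Hoeffding's inequality for subgaussian variables, $F(\bv)\ge2\beta n$ except with probability $2e^{-c'n}$. By Cauchy--Schwarz and the norm bound above, $F$ is $C''n$-Lipschitz except with probability $2e^{-n}$.

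Take a union bound over a $(\beta/C'')$-net of the sphere with at most $(1+2C''/\beta)^m$ points. For large $C_1$, it shows that $F\ge\beta n$ on the whole sphere, except with probability $4e^{-4\bar m}$. Since $F$ is the support function of $\{\sum_{i\in S_j}t_i\ba_i:|t_i|\le1\}$, this set contains the ball of radius $\beta n$. This is (iii) when $C_1\ge1/\beta$. The total failure probability is at most $8N_0e^{-4\bar m}\le e^{-\bar m}$.
\end{proof}

\end{document}
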